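# A Short Proof of the Complexity of PDASGD for the Optimal Transport Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie, Luo, and Huo stated that their primal-dual accelerated stochastic gradient descent algorithm (PDASGD), followed by rounding, solves the optimal transport (OT) problem with $n$ atoms and cost matrix $C$ to expected accuracy $\epsilon$ in $O(n^2\|C\|_\infty\sqrt{\ln n}/\epsilon)$ operations. A short, self-contained proof of this bound is given. It rests on one inequality: the averaged primal iterate nearly minimizes a quadratic penalty function. No optimal dual solution is used. The same inequality yields their general convergence theorem with explicit constants. The original argument justifies rounding only the *mean* of the output, and that conclusion is recovered for the unchanged algorithm. To round the output itself, we draw the sample in the primal averaging step separately for each row. This leaves the dual iterates, the mean of the output, and the order of the cost unchanged.

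## 1 Introduction

Optimal transport (OT) asks for the cheapest way to move one probability distribution onto another. For distributions with $n$ atoms it is a linear program in $n^2$ variables, so fast approximation algorithms are of interest.

Xie, Luo, and Huo [19] approximate it in two steps. They apply an accelerated variance-reduced method, PDASGD, to the entropy-regularized problem, and then round the result to a feasible plan. Their main result [19, Theorem 3] is the complexity $O(n^2\|C\|_\infty\sqrt{\ln n}/\epsilon)$. It builds on a convergence theorem for linear-constrained problems [19, Theorem 1].

We derive both results from one observation. The momentum variable $z$ of PDASGD is a weighted sum of stochastic dual gradients, and dual gradients are constraint residuals. Hence, if the usual potential function is centered at the origin, its term $\|z\|^2$ is a quadratic penalty on infeasibility. The price of rounding is linear in the infeasibility, so the penalty pays for it.

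One point in the original statement needs care. The proof in [19] controls the residual of the mean output, whereas rounding a random output requires the mean size of its residual. The authors note this difficulty in a later version [20, Remark 5.5], where they report that the required variance bound is unavailable and restrict themselves to the regularized problem. Our results are as follows.

- For PDASGD exactly as in [19], we prove the general convergence theorem and the OT guarantee for the rounded mean.
- With the primal sample drawn row by row, we prove the full conclusion of [19, Theorem 3]: the computed plan is always feasible, its expected error is at most $\epsilon$, and the operation count is the stated one.
- If all rows share one sample and the random output is rounded, we obtain only $n^{9/4}$ in place of $n^2$. We do not know whether this loss is real.

### 1.1 Related Work

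We divide the related work into three categories.

(1) The first category contains the closest analyses, [19, 20] and the mirror-descent variant [14]. Their convergence theorems bound the norm of the expected residual. Table 1 lists the ingredients of [19] that our proof removes.

(2) The second category contains the ideas that we borrow. The dual iteration, its variance bound, and the pattern of the one-step and telescoping estimates are those of Allen-Zhu's Katyusha [1]; we prove the version we need directly. Entropic regularization for OT was popularized in [5], the finite-sum semi-dual is from [7], and the rounding procedure is from [2]. Primal averaging in accelerated dual methods appears in [6, 11, 16], and reading such a bound as a quadratic penalty is in the spirit of the smoothed gap of [18]. For Sinkhorn and Greenkhorn, the perturbation of the marginals was removed in [13] by a different argument.

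(3) The third category reaches $\widetilde O(n^2/\epsilon)$ with other algorithms, based on packing linear programs or box-constrained Newton steps [3, 17], area convexity [8], or extragradient steps [10]. A graph algorithm [9] has complexity $O(n^2/\epsilon+n/\epsilon^2)$ for bounded costs. We use none of these results.

Table 1: Ingredients of the two proofs.

| Ingredient of [19] | This paper |
|---|---|
| Coupling lemma imported from [1] | Direct calculation |
| Minimization over a ball of dual comparison points | One comparison point, the origin |
| Adapting the analysis from the dual to the semi-dual | Not needed |
| $\ell_\infty$-smoothness of the semi-dual, from [14] | Not needed |
| Bound on an optimal dual solution, from [12] | Not needed |
| Perturbation of the marginals | Not needed |

### 1.2 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\Delta_n$ for the probability simplex. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The entropy of a nonnegative matrix is $H(X)=-\sum X_{ij}\ln X_{ij}$ with $0\ln0=0$, and likewise for vectors. Arithmetic operations, comparisons, exponentials, and random numbers have unit cost.

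A function is $L$-smooth if its gradient is $L$-Lipschitz. The only optimization result we quote is the textbook fact [15, Theorem 2.1.5] that a convex $L$-smooth function $\Phi$ on $\mathbb R^d$ satisfies

$$
\frac{\|\nabla\Phi(u)-\nabla\Phi(v)\|^2}{2L}\le \Phi(u)-\Phi(v)-\langle\nabla\Phi(v),u-v\rangle\le\frac L2\|u-v\|^2. \tag{1}
$$

### 1.3 Organization

Section 2 formulates the problem. Section 3 recalls PDASGD and states the penalty inequality. Section 4 applies it to OT, and Section 5 discusses an extension. All proofs are in the appendices. The main theorem needs only Appendices A, C, and D.

## 2 Problem Formulation

### 2.1 Optimal Transport and Entropic Optimal Transport

Given $n\ge2$, marginals $\alpha,\beta\in\Delta_n$, and $C\in\mathbb R^{n\times n}$, the OT problem is

$$
\mathrm{OPT}=\min_{X\in\mathcal U(\alpha,\beta)}\langle C,X\rangle,\qquad
\mathcal U(\alpha,\beta)=\{X\in\mathbb R_+^{n\times n}:X\mathbf 1=\alpha,\ X^\top\mathbf 1=\beta\}. \tag{2}
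$$

Its entropy-regularized version minimizes $\langle C,X\rangle-\eta H(X)$ over the same set, where $\eta>0$.

### 2.2 $\epsilon$-approximation

A random matrix $\widehat X$ is an *$\epsilon$-approximation* if $\widehat X\in\mathcal U(\alpha,\beta)$ always and $\mathbb E\langle C,\widehat X\rangle\le\mathrm{OPT}+\epsilon$. We assume $0<\epsilon\le\|C\|_\infty$. This normalization is implicit in the complexity bound, since writing down a plan already takes $n^2$ operations.

## 3 The Algorithm: PDASGD

### 3.1 Linear-constrained Optimization Problem

Let $f$ be convex on a convex set $Q$, and suppose that the minimum

$$
f^*=\min\{f(x):x\in Q,\ Ax=b\} \tag{3}
$$

is attained. The dual objective is

$$
\phi(\lambda)=\max_{x\in Q}\{\langle\lambda,Ax-b\rangle-f(x)\},\qquad\lambda\in\mathbb R^d,
$$

and $x(\lambda)$ denotes a maximizer. We keep the assumption of [19].

**Assumption 1.** We have $\nabla\phi(\lambda)=Ax(\lambda)-b$ and $\phi=\frac1h\sum_{i=1}^h\phi_i$, where $\phi_i$ is convex and $L_i$-smooth.

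Put $L=\frac1h\sum_iL_i$ and $p_i=L_i/(hL)$, so that $\phi$ is $L$-smooth. Let $\psi=\phi+f^*$. Inserting a solution of (3) into the definition of $\phi$, and using the gradient formula, gives respectively

$$
\psi(\lambda)\ge0,\qquad \psi(\lambda)-\langle\nabla\phi(\lambda),\lambda\rangle=f^*-f(x(\lambda)). \tag{4}
$$

### 3.2 The Algorithm

Algorithm 1 is that of [19], written in terms of $a_s=1/\tau_{1,s}$.

> **Algorithm 1** PDASGD
>
> **Input:** the numbers $m$ and $S$ of inner and outer iterations. Set $y_0=z_0=\tilde\lambda_0=0$.
>
> For $s=0,\dots,S-1$:
>
> 1. Set $a_s=(s+4)/2$ and $I_s=\{sm+1,\dots,sm+m\}$. Compute $\nabla\phi(\tilde\lambda_s)$.
> 2. For $k\in I_s$ in increasing order, draw $i$ with probability $p_i$ and set
> $$\lambda_k=\tfrac1{a_s}z_{k-1}+\tfrac12\tilde\lambda_s+\big(\tfrac12-\tfrac1{a_s}\big)y_{k-1},\qquad g_k=\nabla\phi(\tilde\lambda_s)+\frac{\nabla\phi_i(\lambda_k)-\nabla\phi_i(\tilde\lambda_s)}{hp_i},$$
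> $$z_k=z_{k-1}-\frac{a_sg_k}{18L},\qquad y_k=\lambda_k-\frac{g_k}{9L}.$$
> 3. Set $\tilde\lambda_{s+1}=\frac1m\sum_{k\in I_s}y_k$.
> 4. Draw $k$ uniformly from $I_s$ and set $x_s=x(\lambda_k)$.
>
> **Output:** $x^S=\sum_sa_sx_s\big/\sum_sa_s$.

Step 4 only reads off a primal point. It does not influence the dual iterates.

### 3.3 Convergence Analysis

Let $T=m\sum_sa_s\ge mS^2/4$. For $k\in I_s$, define

$$
w_k=\frac{a_s}T,\qquad V_k=\sum_{i:\,p_i>0}p_i\left\|\frac{\nabla\phi_i(\lambda_k)-\nabla\phi_i(\tilde\lambda_s)}{hp_i}\right\|^2 .
$$

The weights $w_k$ sum to one, and $V_k$ bounds the conditional variance of $g_k$. Put

$$
\bar x=\sum_kw_kx(\lambda_k),\qquad V=\sum_kw_k^2V_k,\qquad\rho=\frac{mS^2}{288L}.
$$

Thus $\bar x$ is the conditional mean of $x^S$ given the dual iterates. The following penalty inequality is the core of the paper.

**Lemma 1.** *Under Assumption 1,*

$$
\mathbb E\big[f(\bar x)+\rho\|A\bar x-b\|^2+\rho V\big]\le f^*+\frac{8\psi(0)}{S^2}.
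$$

The general convergence theorem [19, Theorem 1] follows in a few lines, with one term fewer in the objective bound.

**Theorem 1.** *Under Assumption 1, let $\lambda^*$ minimize $\phi$ and put $D=\phi(0)-\phi(\lambda^*)$. Then*

$$
f(\mathbb Ex^S)-f^*\le\frac{8D}{S^2},\qquad
\|\mathbb E[Ax^S-b]\|\le\frac{8D}{S^2\|\lambda^*\|}+\frac{288L\|\lambda^*\|}{mS^2},
$$

*where the second bound is for $\lambda^*\ne0$.*

## 4 Apply PDASGD to Solve the OT Problem

### 4.1 Apply PDASGD to the Entropy-Regularized OT

We place the row constraints in $Q$, which makes the semi-dual an instance of Section 3.1. Take

$$
Q=\{X\ge0:X\mathbf 1=\alpha\},\qquad AX=X^\top\mathbf 1,\qquad b=\beta,\qquad f(X)=\langle C,X\rangle-\eta H(X),
$$

and write $r(X)=X^\top\mathbf 1-\beta$. The rows of $X\in Q$ have the form $\alpha_iq_i$ with $q_i\in\Delta_n$, and

$$
H(X)-H(\alpha)=\sum_i\alpha_iH(q_i)\in[0,\ln n]. \tag{5}
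$$

The maximization defining $\phi$ therefore separates over the rows. The maximizer has rows $\alpha_i\pi_i(\lambda)$, where

$$
[\pi_i(\lambda)]_j=\frac{e^{(\lambda_j-C_{ij})/\eta}}{\sum_le^{(\lambda_l-C_{il})/\eta}} .
$$

The maximum is the semi-dual used in [19], namely $\phi=\frac1n\sum_i\phi_i$ with

$$
\phi_i(\lambda)=n\alpha_i\Big(\eta\ln\sum_je^{(\lambda_j-C_{ij})/\eta}-\langle\beta,\lambda\rangle+\eta H(\alpha)\Big).
$$

We have $\nabla\phi_i=n\alpha_i(\pi_i-\beta)$. The Hessian $\frac{n\alpha_i}\eta(\operatorname{diag}\pi_i-\pi_i\pi_i^\top)$ lies between $0$ and $\frac{n\alpha_i}\eta I$. Hence Assumption 1 holds with

$$
L=\frac1\eta,\qquad p_i=\alpha_i,\qquad V_k=\sum_i\alpha_i\|\pi_i(\lambda_k)-\pi_i(\tilde\lambda_s)\|^2. \tag{6}
$$

From now on $m=n$, and we write $\widetilde X$ and $\bar X$ for $x^S$ and $\bar x$.

### 4.2 Round to Feasible Area

We use the rounding procedure of [2].

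> **Algorithm 2** $\operatorname{Round}(F)$
>
> 1. Scale each row whose sum exceeds $\alpha_i$ down to sum $\alpha_i$.
> 2. Scale each column whose sum now exceeds $\beta_j$ down to sum $\beta_j$. Call the result $F'$.
> 3. Set $u=\alpha-F'\mathbf 1$ and $v=\beta-F'^\top\mathbf 1$. Return $F'+uv^\top/\|u\|_1$, or $F'$ if $u=0$.

**Lemma 2** (cf. [2, Lemma 7]). *If $F\ge0$ has total mass one, then $\operatorname{Round}(F)\in\mathcal U(\alpha,\beta)$ and*

$$
\|\operatorname{Round}(F)-F\|_1\le\|F\mathbf 1-\alpha\|_1+\|F^\top\mathbf 1-\beta\|_1 .
$$

Rounding does not commute with expectation, so inequality (31) of [19] does not follow from such a lemma.

**Example 1.** Let $n=3$, $\alpha=\beta=\mathbf 1/3$, and $C=I$. Let each row independently send all its mass to a uniformly chosen off-diagonal entry. The mean plan is feasible and has cost zero. In six of the eight outcomes, however, two rows choose the same column, and the rounded plan costs $1/6$. The expected cost after rounding is $1/8$.

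We must therefore control the variance of $r(\widetilde X)$. To do so, we carry out Step 4 of Algorithm 1 separately for each row.

> **Row-wise draw.** For each $i$, draw $n_i=1+\lfloor n\alpha_i\rfloor$ indices $k$ independently and uniformly from $I_s$. Row $i$ of $x_s$ is the average of $\alpha_i\pi_i(\lambda_k)$ over these indices.

This evaluates at most $2n$ vectors $\pi_i$, compared with $n$ for the original shared draw. Its variance is bounded by the term $V$ already present in Lemma 1.

**Lemma 3.** *Let $\mathbb E'$ denote expectation conditional on the dual iterates. With the row-wise draw,*

$$
\mathbb E'\widetilde X=\bar X,\qquad\mathbb E'\|r(\widetilde X)\|^2\le\|r(\bar X)\|^2+V .
$$

We can now state the main theorem.

**Theorem 2.** *Run PDASGD on the problem of Section 4.1 with*

$$
\eta=\frac{\epsilon}{8\ln n},\qquad m=n,\qquad S=\left\lceil\frac{30\|C\|_\infty\sqrt{\ln n}}{\epsilon}\right\rceil .
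$$

*(i) With the row-wise draw, $\widehat X=\operatorname{Round}(\widetilde X)$ is an $\epsilon$-approximation to problem (2).*

*(ii) With either draw, $\operatorname{Round}(\mathbb E\widetilde X)$ is an $\epsilon$-approximation to problem (2).*

*With either draw, the number of operations needed to compute and round $\widetilde X$ is*

$$
O\!\left(\frac{n^2\|C\|_\infty\sqrt{\ln n}}{\epsilon}\right).
$$

The remaining two statements complete the comparison with [19] and are not used for Theorem 2. Both keep the same $\eta$ and $m$. First, Algorithm 3 of [19] perturbs the marginals and stops according to a test on $\mathbb E\widetilde X$. Neither device is needed, but both are covered.

**Proposition 1.** *Run PDASGD with marginals $\tilde\alpha,\tilde\beta\in\Delta_n$ satisfying $\|\tilde\alpha-\alpha\|_1+\|\tilde\beta-\beta\|_1\le\epsilon/(12\|C\|_\infty)$, and round to $\mathcal U(\alpha,\beta)$. Then Theorem 2 remains valid. Moreover, with $f^*$ and $r$ referring to the perturbed problem, the test*

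$$
f(\mathbb E\widetilde X)-f^*\le\frac\epsilon4,\qquad\|r(\mathbb E\widetilde X)\|_1\le\frac{\epsilon}{12\|C\|_\infty}
$$

*is passed for all $S\ge300\|C\|_\infty\sqrt{\ln n}/\epsilon$. Whenever it is passed, $\operatorname{Round}(\mathbb E\widetilde X)$ is an $\epsilon$-approximation.*

Second, the following weaker bound holds for the random output of the shared draw.

**Proposition 2.** *With the shared draw and $S=\lceil300\,n^{1/4}\|C\|_\infty\sqrt{\ln n}/\epsilon\rceil$, the plan $\operatorname{Round}(\widetilde X)$ is an $\epsilon$-approximation. It is computed in $O(n^{9/4}\|C\|_\infty\sqrt{\ln n}/\epsilon)$ operations.*

## 5 Discussions

The proof of Theorem 2 uses three properties of the convex regularizer: it varies by at most $\epsilon/8$ on $Q$, each $\pi_i$ is $1/\eta$-Lipschitz, and each $\pi_i$ costs $O(n)$ operations. The regularizer $\frac\eta2\sum_i\alpha_i\|q_i\|^2$ with $\eta=\epsilon/4$ also has these properties. Indeed, $\pi_i(\lambda)$ is then the Euclidean projection of $((\lambda_j-C_{ij})/\eta)_j$ onto $\Delta_n$, which can be computed in $O(n)$ operations [4]. With this choice and $S=\lceil30\|C\|_\infty/\epsilon\rceil$, the same proof gives the complexity $O(n^2\|C\|_\infty/\epsilon)$, without a logarithm.

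It remains open whether the additional factor $n^{1/4}$ in Proposition 2 can be removed.

## A Proof of Lemma 1

### A.1 One Inner Iteration

Fix $k\in I_s$ and condition on the earlier iterations. Write $a=a_s$, $G=\nabla\phi(\lambda_k)$, and $c_s=a_s^2/2-a_s\ge0$. Then $\mathbb Eg_k=G$ and $\mathbb E\|g_k-G\|^2\le V_k$, so $\mathbb E\|g_k\|^2\le\|G\|^2+V_k$.

Apply the upper bound in (1) to $y_k$ and expand $\|z_k\|^2$. Since $\frac1{162}+\frac1{36}\le\frac19$, we get

$$
\begin{aligned}
&\mathbb E\big[a^2\psi(y_k)+9L\|z_k\|^2\big]-9L\|z_{k-1}\|^2\\
&\quad\le a^2\psi(\lambda_k)-a\langle G,z_{k-1}\rangle+\frac{a^2}L\Big[\Big(\frac1{162}+\frac1{36}\Big)\mathbb E\|g_k\|^2-\frac{\|G\|^2}9\Big]\\
&\quad\le a^2\psi(\lambda_k)-a\langle G,z_{k-1}\rangle+\frac{a^2V_k}{9L}.
\end{aligned}
$$

Let $\ell(u)=\psi(\lambda_k)+\langle G,u-\lambda_k\rangle$ be the tangent to $\psi$ at $\lambda_k$. The update $a^2\lambda_k=az_{k-1}+\frac{a^2}2\tilde\lambda_s+c_sy_{k-1}$ gives the identity

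$$
a^2\psi(\lambda_k)-a\langle G,z_{k-1}\rangle=a\,\ell(0)+\frac{a^2}2\,\ell(\tilde\lambda_s)+c_s\,\ell(y_{k-1}).
$$

The three values satisfy

$$
\ell(0)=f^*-f(x(\lambda_k)),\qquad\ell(\tilde\lambda_s)\le\psi(\tilde\lambda_s)-\frac{V_k}{2L},\qquad\ell(y_{k-1})\le\psi(y_{k-1}).
$$

The first is (4). The second is the lower bound in (1) averaged over the $\phi_i$, using $L_i=hLp_i$. The third is convexity. Set

$$
e_k=a\big(f(x(\lambda_k))-f^*\big)+\frac{a^2V_k}{8L}.
$$

Since $\frac14-\frac19\ge\frac18$, we conclude that

$$
\mathbb E\big[e_k+a^2\psi(y_k)+9L\|z_k\|^2\big]\le\frac{a^2}2\psi(\tilde\lambda_s)+c_s\psi(y_{k-1})+9L\|z_{k-1}\|^2. \tag{7}
$$

### A.2 Telescoping

Define

$$
P_s=\frac{ma_s^2}2\psi(\tilde\lambda_s)+c_s\psi(y_{sm})+9L\|z_{sm}\|^2,\qquad Y_s=\sum_{k\in I_s}\psi(y_k).
$$

Taking full expectations in (7) and summing over $k\in I_s$ gives

$$
\mathbb E\Big[\sum_{k\in I_s}e_k+\Big(\frac{a_s^2}2+a_s\Big)Y_s+c_s\psi(y_{sm+m})+9L\|z_{sm+m}\|^2\Big]\le\mathbb EP_s .
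$$

We have $Y_s\ge m\psi(\tilde\lambda_{s+1})$ by convexity, and $Y_s\ge\psi(y_{sm+m})\ge0$ by (4). Also $c_{s+1}\ge c_s$, and $a_{s+1}=a_s+\frac12$ gives

$$
\frac{a_s^2}2+a_s=\frac{a_{s+1}^2}2+(c_{s+1}-c_s)+\frac14 .
$$

Hence $\mathbb E[\sum_{k\in I_s}e_k+P_{s+1}]\le\mathbb EP_s$. Since $P_0=2m\psi(0)$ and $P_S\ge9L\|z_{Sm}\|^2$, summing over $s$ yields

$$
\mathbb E\Big[\sum_ke_k+9L\|z_{Sm}\|^2\Big]\le2m\psi(0). \tag{8}
$$

### A.3 The Momentum Is the Residual

Let $\bar g=\sum_kw_kg_k$, so that $z_{Sm}=-T\bar g/(18L)$. Dividing (8) by $T$ and using the convexity of $f$, we obtain

$$
\mathbb E\Big[f(\bar x)-f^*+\frac T{72L}\big(2\|\bar g\|^2+9V\big)\Big]\le\frac{2m\psi(0)}T\le\frac{8\psi(0)}{S^2}.
$$

By Assumption 1, $\bar g-(A\bar x-b)=\sum_kw_k(g_k-\nabla\phi(\lambda_k))$. This is a sum of martingale differences, so its mean square is at most $\mathbb EV$. Therefore

$$
\mathbb E\big[\|A\bar x-b\|^2+V\big]\le\mathbb E\big[2\|\bar g\|^2+3V\big].
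$$

The lemma follows because $\rho\le T/(72L)$. ∎

## B Proof of Theorem 1

Since $\nabla\phi(\lambda^*)=0$, the point $x(\lambda^*)$ is feasible. Then (4) gives $0\le\psi(\lambda^*)=f^*-f(x(\lambda^*))\le0$. Thus $\phi(\lambda^*)=-f^*$ and $\psi(0)=D$.

Put $x=\mathbb Ex^S=\mathbb E\bar x$ and $t=\|Ax-b\|$. Lemma 1 and Jensen's inequality give

$$
f(x)-f^*+\rho t^2\le8D/S^2,
$$

which proves the first bound. The definition of $\phi(\lambda^*)$ gives $f(x)-f^*\ge-\|\lambda^*\|t$, so $\rho t\,(t-\|\lambda^*\|/\rho)\le8D/S^2$. If $\rho t\le\|\lambda^*\|$, the second bound is immediate. Otherwise, replace the factor $\rho t$ by $\|\lambda^*\|$ and rearrange. ∎

## C Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The vectors $u$ and $v$ are nonnegative and have the same mass $\delta=1-\|F'\|_1$, so the output is feasible. It arises from $F$ by removing mass $\delta$ and then adding mass $\delta$, so it is within $2\delta$ of $F$. Step 1 removes $\sum_i((F\mathbf 1)_i-\alpha_i)_+=\frac12\|F\mathbf 1-\alpha\|_1$. Since Step 1 does not increase any column sum, Step 2 removes at most $\frac12\|F^\top\mathbf 1-\beta\|_1$. ∎

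*Proof of Lemma 3.* Every index is uniform on its $I_s$, so $\mathbb E'\widetilde X=\bar X$. Given the dual iterates, $\widetilde X^\top\mathbf 1$ is a sum of independent vectors $\frac{na_s}T\frac{\alpha_i}{n_i}\pi_i(\lambda_k)$, with $n_i$ terms for each pair $(s,i)$. The variance of $\pi_i(\lambda_k)$ is at most its mean squared distance from $\pi_i(\tilde\lambda_s)$. Hence

$$
\mathbb E'\|r(\widetilde X)\|^2-\|r(\bar X)\|^2\le\sum_{s,i}\frac{n^2a_s^2}{T^2}\,\frac{\alpha_i^2}{n_i}\cdot\frac1n\sum_{k\in I_s}\|\pi_i(\lambda_k)-\pi_i(\tilde\lambda_s)\|^2\le V,
$$

where the last step uses $n\alpha_i\le n_i$ and (6). ∎

## D Proof of Theorem 2

Write $M=\|C\|_\infty$, and let $X^*$ solve (2). For every $X\in Q$, the inequality $f^*\le f(X^*)$ and (5) give

$$
\langle C,X\rangle-\mathrm{OPT}\le f(X)-f^*+\frac\epsilon8 . \tag{9}
$$

Lemma 2, the bound $\|r\|_1\le\sqrt n\|r\|$, and the arithmetic–geometric mean inequality give

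$$
\langle C,\operatorname{Round}(X)-X\rangle\le M\|r(X)\|_1\le\rho\|r(X)\|^2+\frac{nM^2}{4\rho}. \tag{10}
$$

For part (i), we obtain

$$
\begin{aligned}
\mathbb E\langle C,\widehat X\rangle-\mathrm{OPT}
&\overset{(a)}\le\mathbb E\big[\langle C,\bar X\rangle+\rho\|r(\bar X)\|^2+\rho V\big]-\mathrm{OPT}+\frac{nM^2}{4\rho}\\
&\overset{(b)}\le\frac\epsilon8+\frac{8\psi(0)}{S^2}+\frac{nM^2}{4\rho},
\end{aligned} \tag{11}
$$

where (a) uses (10) for $\widetilde X$ and Lemma 3, and (b) uses (9) for $\bar X$ and Lemma 1. For part (ii), apply (9) and (10) to $\mathbb E\widetilde X=\mathbb E\bar X$. Jensen's inequality and Lemma 1 then give the same final bound.

By (5), $\psi(0)=f^*-\min_Qf\le2M+\epsilon/8\le3M$. Also $\rho=n\eta S^2/288$. For every $S\ge30M\sqrt{\ln n}/\epsilon$, it follows that

$$
\frac{8\psi(0)}{S^2}\le\frac{24\epsilon}{900\ln2}\le0.04\,\epsilon,\qquad\frac{nM^2}{4\rho}=\frac{576M^2\ln n}{\epsilon S^2}\le0.64\,\epsilon .
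$$

The right side of (11) is therefore at most $5\epsilon/6$. Feasibility follows from Lemma 2.

An outer iteration consists of one full gradient, $n$ inner steps of cost $O(n)$ each, and at most $2n$ further evaluations of vectors $\pi_i$. It costs $O(n^2)$ operations, as does the rounding. The total is $O(n^2S)$. ∎

## E Proof of Proposition 1

By Lemma 2, perturbing the marginals raises the optimal transport cost by at most $\epsilon/12$. Rounding to the original marginals adds at most $\epsilon/12$ to the bound (10). Since $5\epsilon/6+\epsilon/6=\epsilon$, Theorem 2 remains valid. Likewise, if the test is passed, the error of $\operatorname{Round}(\mathbb E\widetilde X)$ is at most $\frac\epsilon4+\frac\epsilon8+\frac\epsilon{12}+\frac\epsilon6<\epsilon$.

Now let $S\ge300M\sqrt{\ln n}/\epsilon$, so that $\rho\ge39nM^2/\epsilon$. Put $X=\mathbb E\widetilde X$ and $t=M\|r(X)\|_1$. Lemma 1 and Jensen's inequality give

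$$
f(X)-f^*+39t^2/\epsilon\le0.04\,\epsilon,
$$

which implies the first condition of the test. Rounding $X$ to the perturbed marginals and using (5) gives $f^*\le f(X)+t+\epsilon/8$. Hence $39t^2/\epsilon\le t+\epsilon/6$, which forces $t\le\epsilon/12$. ∎

## F Proof of Proposition 2

With the shared draw, $\widetilde X^\top\mathbf 1$ is a sum of conditionally independent vectors $\frac{na_s}T\sum_i\alpha_i\pi_i(\lambda_k)$, one for each $s$. By the convexity of $\|\cdot\|^2$ and (6), its conditional variance is at most $nV$. Thus $\mathbb E\|r(\widetilde X)-r(\bar X)\|_1\le n\sqrt{\mathbb EV}$. Applying (9) and the second inequality of (10) to $\bar X$, as in Appendix D, gives

$$
\mathbb E\langle C,\operatorname{Round}(\widetilde X)\rangle-\mathrm{OPT}\le\frac{5\epsilon}6+Mn\sqrt{\mathbb EV}.
$$

To bound $\mathbb EV$, let $X\in Q$ and let $\delta\le\|r(X)\|_1/2$ be the mass moved by rounding. Both $X$ and $\operatorname{Round}(X)$ are mixtures that give weight $1-\delta$ to a common distribution $R$. The elementary entropy bounds for a mixture are

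$$
H(\operatorname{Round}(X))\ge(1-\delta)H(R),\qquad H(X)\le(1-\delta)H(R)+2\delta\ln n+H(\delta,1-\delta).
$$

Nonnegativity of the relative entropy with respect to $(\frac1{n+1},\frac n{n+1})$ gives $H(\delta,1-\delta)\le\delta\ln n+1/n$. Since $\eta\ln n\le M/8$, it follows that

$$
f^*\le f(\operatorname{Round}(X))\le f(X)+2M\|r(X)\|_1+\frac\eta n\le f(X)+\rho\|r(X)\|^2+\frac{nM^2}\rho+\frac\eta n .
$$

Take $X=\bar X$ and apply Lemma 1. The choice of $S$ gives $\rho\ge39n^{3/2}M^2/\epsilon$ and

$$
\rho\,\mathbb EV\le\frac{24M}{S^2}+\frac{nM^2}\rho+\frac\eta n\le\frac\epsilon{\sqrt n}.
$$

Therefore $Mn\sqrt{\mathbb EV}\le\epsilon/\sqrt{39}<\epsilon/6$. The cost is again $O(n^2S)$. ∎
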